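# Unfolding sphere correlations from planar sections: three orders and no more

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wicksell's problem asks for the size distribution of spheres, given their planar sections. We determine how many orders of interaction between the spheres can be unfolded as well. Consider random systems of spheres with bounded radii and bounded local moments, with arbitrary dependence and no invariance. The laws of the sections by all planes determine the joint correlations of centres and radii up to order three. They do not determine order four. Every stationary isotropic hard-sphere Gibbs system, with bounded finite-range potentials and radii filling an interval bounded away from zero, has a twin with the same law on every plane and different four-point correlations.

We also find the minimax rates for the last recoverable order. These are for non-overlapping spheres with a bounded three-point function of $L^2$-Besov smoothness $s$, for $n$ independent sections, and for local $L^2$ loss. For stationary isotropic systems the rate, away from collinear triples, is $n^{-s/(2s+9)}$, and a wavelet estimator attains it. For systems that are only stationary it is $(\log n)^{-s}$.

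*Key words and phrases:* corpuscle problem, correlation functions, fractional integration on matrix cones, Gibbs processes, identifiability, minimax rates, stereology, wavelet thresholding.

*AMS subject classifications:* Primary 62G05, 60D05; secondary 60G55, 44A12.

RUNNING HEAD: Wicksell's problem of higher order.

## 1 Introduction

Let $\Phi$ be a random collection of balls in $\mathbb R^3$. We write a ball as $z=(c,A)$, with centre $c$ and *squared* radius $A$. The correlation measure, or factorial moment measure, of order $k$ is

$$\alpha_k(B)=\mathbb E\sum^{\neq}_{z_1,\dots,z_k\in\Phi}1\{(z_1,\dots,z_k)\in B\}.$$

Its density, when there is one, is denoted by $\rho_k$. A ball with centre $(y,h)\in\mathbb R^2\times\mathbb R$ leaves on the horizontal coordinate plane a disc, its profile, with centre $y$ and squared radius $a=A-h^2$, provided that $a>0$. The profiles therefore have the correlation functions

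$$\sigma_k\big((y_i,a_i)_{i\le k}\big)=\int_{\mathbb R^k}\rho_k\big(((y_i,h_i),\,a_i+h_i^2)_{i\le k}\big)\,dh. \tag{1}$$

For $k=1$ and a stationary system this is the equation of Wicksell (1925), which holds whatever the dependence between the balls (Mecke and Stoyan (1980)).

The case $k=1$ has an extensive statistical theory. See Groeneboom and Jongbloed (1995), Golubev and Levit (1998), Heinrich (2007), Wojdyła and Szkutnik (2018) and Gili et al. (2023). Our starting point is the work of Antoniadis, Fan and Gijbels (2001). They use squared radii to turn Wicksell's equation into a convolution, which they invert with the wavelet-vaguelette method of Donoho (1995). They take the centres to be Poisson and neglect interference between spheres. This leaves open whether the interference can itself be unfolded, and whether sections can confirm its absence.

Second-order theory for stationary isotropic systems goes back to Hanisch and Stoyan (1981) and Stoyan et al. (1990). Reconstruction algorithms, such as that of Yeong and Torquato (1998), go much further and generate a whole three-dimensional structure from sections. We know of no earlier result that says at which order (1) ceases to be invertible, or that gives rates at order three. We prove the following, for systems with bounded radii and bounded local moments.

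1. A design made of planes and lines determines $\alpha_k$ if and only if the $k$-tuples of points that it covers are dense. Single planes thus determine exactly three orders (Theorem 2.1).
2. Order four is lost even on quadruples that a plane can cut. This happens at every stationary isotropic Poisson or Gibbs system of the kind described in Section 2 (Theorem 2.2).
3. For non-overlapping spheres, $n$ independent sections and the smoothness classes of Section 3, the minimax rate at order three is $n^{-s/(2s+9)}$ for stationary isotropic systems. It is $(\log n)^{-s}$ for stationary ones (Theorems 3.1 and 3.3).

Several ideas come from elsewhere. It is familiar that sections give the probability that three given points are covered, because three points are coplanar. Those probabilities do not separate sizes from positions. In suitable coordinates (1) is a Radon transform on $4\times k$ matrices, and with complete data that transform is injective exactly for $k\le3$ (Ournycheva and Rubin (2004), Theorem 4.7). Our data are incomplete, since balls that miss the plane are not seen, and our counterexamples must be laws of sphere packings. Non-congruent finite point sets with equal planar statistics were found by Thom (2025). The fractional integral that appears under isotropy belongs to the family introduced by Gårding (1947); see also Faraut and Korányi (1994). The logarithmic lower bound uses the notion of an invisible singularity from limited-data tomography (Quinto (1993)).

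Section 2 treats identifiability and inversion. Section 3 constructs the estimators and states their rates. Section 4 gives two examples. The proofs of the theorems are in the Appendix.

## 2 The functional framework

Throughout, balls are open and distinct, and their squared radii lie in $(0,T]$. Every moment of the number of centres in a unit cube is bounded uniformly in the position of the cube. *Isotropic* means invariant in law under all orthogonal maps. A tuple of balls is *separated* if their closures are disjoint.

Define the depth of a point $x$ in the ball $z$ by

$$P_z(x)=A-|x-c|^2 .$$

It is positive exactly when $x$ is inside the ball. If such a point lies on a sectioning plane, then $P_z(x)=a-|x-y|^2$, so the depth can be read from the profile. The same holds for a chord on a line.

Depths are enough to recover centres and radii. Let $H$ be an entire function on $\mathbb C^3$, let $\kappa\in C_c^\infty(0,\infty)$, and put

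$$F(x,t)=\pi^{-3}\int_{\mathbb R^3}H(x+iv)\,\kappa'''(t-|v|^2)\,dv. \tag{2}$$

Then $F(x,t)=0$ for $t\le0$, and

$$H(c)\,\kappa(A)=\int_{\mathbb R^3}F\big(x,P_z(x)\big)\,dx. \tag{3}$$

Indeed, the right side equals $\pi^{-3}\int_{\mathbb C^3}H(c+\zeta)\kappa'''(A-|\zeta|^2)\,d\zeta$. Averaging over $\zeta\mapsto e^{i\theta}\zeta$ replaces $H(c+\zeta)$ by $H(c)$. The remaining factor is $\frac12\int_0^\infty\kappa'''(A-t)\,t^2dt=\kappa(A)$. The imaginary shift in (2) is the classical device for inverting the Gauss–Weierstrass transform.

A *probe* is a finite collection of planes and lines, and a *design* is a family of probes. Two systems are *indistinguishable* by a design if, for each of its probes, their sections have the same joint law. A tuple of points is *covered* if it lies in the union of the planes and lines of one probe.

**Theorem 2.1** *Fix a design and an integer $k\ge1$.*

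*(i) If the covered $k$-tuples are dense in $(\mathbb R^3)^k$, then indistinguishable systems have the same $\alpha_k$.*

*(ii) Otherwise there are two indistinguishable systems of non-overlapping balls with different $\alpha_k$. If the design is invariant under isometries, both can be taken stationary and isotropic.*

Considering points in general position gives the following special cases.

| Probes | Highest order determined |
|---|---|
| one horizontal plane | 1 |
| one vertical plane, or one arbitrary line | 2 |
| one arbitrary plane | 3 |
| two parallel planes at a fixed distance, in any direction | 3 |
| $m$ parallel planes, with any direction and spacings | $m+2$ |
| $m$ arbitrary planes | $3m$ |

For a stationary isotropic system, the law on one plane gives the law on every plane. One planar law therefore determines $\alpha_1$, $\alpha_2$ and $\alpha_3$.

The examples in (ii) use small balls that no probe meets simultaneously. One might hope that order four is still determined on quadruples that planes do cut, or when the sections look like those of a standard model. Neither is true.

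By a *Gibbs system* we mean one with squared radii in $[T_0,T]$, where $0<T_0<T$, and with the following property. Given the balls centred outside a bounded region, those centred inside have a density proportional to $e^{-\mathcal E}$ with respect to the Poisson process of Lebesgue intensity. The energy $\mathcal E$ is infinite if two balls overlap. Otherwise it is a sum of potentials $U_1,U_2,U_3$ over the single balls, pairs and triples that involve a ball centred inside. The potentials are bounded, symmetric, translation invariant and of finite range.

**Theorem 2.2** *Let $\Phi$ be a stationary isotropic Gibbs system, or a stationary Poisson system whose squared radii have a density on $[T_0,T]$ bounded above and away from zero. Let $O$ be any nonempty open set of separated quadruples with squared radii in $(T_0,T)$. Then there is a stationary isotropic system $\Phi'$, non-overlapping if $\Phi$ is, such that*

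*(i) on every plane the sections of $\Phi$ and $\Phi'$ have the same law;*

*(ii) the restrictions of $\alpha_4$ and $\alpha_4'$ to $O$ are different.*

In particular, the laws of single planar sections cannot establish that such a system is Poisson.

Before closing this section we put (1) in convolution form for stationary isotropic systems. The counterpart of the squared radius is the symmetric $k\times k$ *shape matrix*

$$M_{ij}(z)=\tfrac12\big(A_i+A_j-|c_i-c_j|^2\big).$$

Its diagonal contains the squared radii. The Gram matrix of the vectors $c_i-c_k$ is

$$G(M)=(M_{ij}-M_{ik}-M_{kj}+M_{kk})_{i,j<k}.$$

Thus $M$ determines the tuple up to an isometry, and $\rho_k(z)=u(M(z))$ for some function $u$. We define the shape of a tuple of discs by the same formula.

For $k\le3$ the shapes of balls and of discs range over the same set

$$\mathcal S_k=\{M: M_{ii}>0,\ G(M)\text{ positive semidefinite}\}\subset\mathbb R^d,\qquad d=k(k+1)/2,$$

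which we equip with $dM=\prod_{i\le j}dM_{ij}$. If the profiles have shape $M$ and the centres have heights $h$, then the balls have shape $M+hh^\top$. Hence $\sigma_k=v(M)$, where

$$v(M)=\int_{\mathbb R^k}u(M+hh^\top)\,dh. \tag{4}$$

Let $\mu$ be the image of Lebesgue measure under $h\mapsto hh^\top$. Let $\mathcal D=\det(\partial_{ij})$, where $\partial_{ii}=\partial/\partial M_{ii}$ and $\partial_{ij}=\frac12\partial/\partial M_{ij}$ for $i\ne j$. For $\varphi\in C_c^k(\mathbb R^d)$ define

$$\mathcal K\varphi(M)=\pi^{-k}\int_{\mathbb R^k}(\mathcal D\varphi)(M-hh^\top)\,dh. \tag{5}$$

Take Laplace transforms with kernel $e^{-\operatorname{tr}\Lambda M}$, for positive definite $\Lambda$. Then $\mathcal D$ becomes multiplication by $\det\Lambda$, and $\mu$ becomes $\pi^{k/2}(\det\Lambda)^{-1/2}$. It follows that $\mu*\mathcal K\varphi=\varphi$.

Suppose that $u$ is bounded and that $\varphi$ is supported in the interior of $\mathcal S_k$. Then $\mathcal K\varphi$ is supported there too, and the part of its support with all $M_{ii}\le T$ is bounded. Fubini's theorem gives

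$$\int u\,\varphi\,dM=\int v\,\mathcal K\varphi\,dM. \tag{6}$$

For $k=1$ this is Abel's inversion formula.

## 3 Wavelet estimation

Let $\Phi_1,\dots,\Phi_n$ be independent copies of $\Phi$. Independently of them, draw $n$ independent planes $\Pi_i$ from the motion-invariant distribution on planes meeting the ball $B_\ell=B(0,\ell)$. We observe $\Pi_i$ and those profiles of $\Phi_i$ whose centres are within $2\ell$ of the point of $\Pi_i$ nearest the origin. The constant $\ell$ is fixed, and is large enough in terms of $T$ and the cutoff $\omega$ introduced below. No assumption is made on dependence within a specimen.

We use a compactly supported orthonormal wavelet basis $(\psi_{jl})_{j\ge0}$ of $L^2(\mathbb R^d)$, of integer regularity $r\ge3$, with the scaling functions included in level $0$. If $f$ has coefficients $\beta_{jl}$ and $0<s<r$, then

$$\|f\|_{s,p}=\sup_j2^{j(s+d/2-d/p)}\Big(\sum_l|\beta_{jl}|^p\Big)^{1/p}$$

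is a norm on the Besov space $B^s_{p,\infty}$ (Meyer (1990)).

We begin with isotropic systems and $k\le3$. Fix a compact set $K$ in the interior of $\mathcal S_k$; for $k=3$ this excludes collinear centres. Assume that the interior of $K$ contains the shape of a separated tuple with squared radii below $T$. Fix a smooth cutoff $\omega$, compactly supported in the interior of $\mathcal S_k$ and equal to $1$ near $K$. Let $\mathcal I_k(s,p,L)$ be the class of stationary isotropic systems of non-overlapping balls with

$$\rho_k\le L,\qquad\|\omega u\|_{s,p}\le L.$$

We measure performance by $R(\hat u)=[\mathbb E\int_K(\hat u-u)^2]^{1/2}$.

For fixed $y_1$, the shape map sends $dy_2\cdots dy_k\,da$ to $J_k(M)\,dM$, where

$$J_1=1,\qquad J_2=2\pi,\qquad J_3=4\pi(\det G(M))^{-1/2}.$$

This follows from polar coordinates. Let $Q_i\subset\Pi_i$ be the disc of unit area at the centre of the window. By (6),

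$$\hat\beta_{jl}=\frac1n\sum_{i=1}^n\ \sum^{\ne}_{y_1\in Q_i}\frac{\mathcal K(\omega\psi_{jl})(M)}{J_k(M)} \tag{7}$$

is an unbiased estimator of the coefficient $\beta_{jl}$ of $\omega u$. The inner sum runs over ordered $k$-tuples of distinct profiles with first centre in $Q_i$, and $M$ is their shape. Profiles smaller than all the radii in the support of $\omega$ do not contribute, so a detection limit below that size does no harm.

The linear estimator is

$$\hat u_n=\sum_{j\le j_0}\sum_l\hat\beta_{jl}\psi_{jl},\qquad2^{j_0}\asymp n^{1/(2s+d+k)}.$$

**Theorem 3.1** *Let $k\le3$ and $0<s<r$. Then*

$$\sup_{\mathcal I_k(s,2,L)}R(\hat u_n)\le Cn^{-s/(2s+d+k)}.$$

*Conversely, for $1\le p\le2$ and all sufficiently large $L$ there is $c>0$ such that, for large $n$,*

$$\inf_{\hat u}\sup_{\mathcal I_k(s,p,L)}R(\hat u)\ge cn^{-s/(2s+d+k)},$$

*where the infimum is over all estimators.*

For $k=1$ the exponent is $s/(2s+2)$, as for the linear estimator of Antoniadis, Fan and Gijbels. For $k=3$ it is $s/(2s+9)$.

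To adapt to unknown and inhomogeneous smoothness we threshold, as in Donoho et al. (1996). Put $t_j=\lambda2^{jk/2}(\log n/n)^{1/2}$, choose $2^{j_1d}\asymp n/\log n$, and let

$$\hat u_n^A=\sum_{j\le j_1}\sum_l\hat\beta_{jl}\,1\{|\hat\beta_{jl}|>t_j\}\,\psi_{jl}.$$

**Theorem 3.2** *Let $k\le3$. There is $\lambda_0$, which depends on $L$ but not on $s$ or $p$, such that for $\lambda\ge\lambda_0$, $1\le p\le2$ and $d/p<s<r$,*

$$\sup_{\mathcal I_k(s,p,L)}R(\hat u_n^A)\le C(\log n/n)^{s/(2s+d+k)}.$$

We do not determine whether this logarithmic factor is needed.

Without isotropy $\rho_3$ is still identified, by Theorem 2.1, but it is far harder to estimate. Let $K$ now be a compact subset of $(\mathbb R^3\times(0,\infty))^3\subset\mathbb R^{12}$, whose interior contains a separated triple with squared radii below $T$. Let $\omega$ be a smooth compactly supported cutoff on this space, equal to $1$ near $K$. Let $\mathcal A(s,L)$ be the class of stationary systems of non-overlapping balls with $\rho_3\le L$ and $\|\omega\rho_3\|_{s,2}\le L$.

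**Theorem 3.3** *For $0<s<r$ and all sufficiently large $L$,*

$$\inf_{\hat\rho}\sup_{\mathcal A(s,L)}\Big[\mathbb E\int_K(\hat\rho-\rho_3)^2\Big]^{1/2}\asymp(\log n)^{-s}.$$

*The lower bound also holds for every deterministic choice of the $n$ planes.*

The estimator attaining this rate is given explicitly in (11). It applies (3) to a sinc kernel damped by a Gaussian.

## 4 Two examples

### 4.1 Gibbs potentials

Theorem 2.2 shows that single sections cannot confirm a Gibbs model. Once the model is granted, however, they determine its potentials.

**Corollary 4.1** *Suppose that two Gibbs systems with the same interval $[T_0,T]$ have the same section law on every plane. Then their potentials $U_1,U_2,U_3$ agree almost everywhere on separated tuples.*

Neither isotropy nor low density is assumed. The proof combines Theorem 2.1 with the entropy argument of Henderson (1974); see also Frommer et al. (2019).

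### 4.2 Connectivity

There are two stationary isotropic systems of equal, overlapping balls that have the same law on every plane, and of which exactly one percolates.

Join each pair of neighbouring points of $\mathbb Z^3$ by a thin bent cable that passes through four non-coplanar interior points. Do this periodically, with cables meeting only at lattice points. Each cable consists of two disjoint wires. The first joins the two lattice points, and the second stops short of both.

Around each of the four interior points place a switch, so small that no plane meets all four switches. According to a bit, the wires either run straight through the switch or exchange places without touching. The two lattice points are then connected exactly when the sum of the four bits is even. Replace the wires by chains of sufficiently small overlapping balls, in such a way that only balls inside a switch depend on its bit.

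Choose the bits independently for different cables. In the first system they are uniform among the even patterns, and in the second among the odd ones. Any three bits of a cable are independent and uniform in both systems, so the sections by any plane have the same law. The first union of balls has an unbounded component, while all components of the second are bounded. A uniform shift modulo $\mathbb Z^3$, followed by a uniform orthogonal map, makes both systems stationary and isotropic.

## 5 Appendix

Below, $C$ and $c$ denote positive constants whose values may change.

**Cluster systems.** Let $\Xi$ be obtained from a unit Poisson process in $\mathbb R^3$ by deleting every point that has another within distance $R_1$. This is Matérn's first hard-core process. It is stationary and isotropic, its intensity $\nu$ is positive, and its correlation functions are at most $1$.

Let $q$ be a bounded probability density on separated $k$-tuples contained in $B(0,R_0)$. At each point of $\Xi$ place an independent tuple with density $q$, translated to that point. The resulting system is stationary, and it is isotropic if $q$ is orthogonally invariant. Summing over the ways of dividing a tuple among clusters shows that $\rho_k$ is bounded in terms of $\|q\|_\infty$ and $R_0$.

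Take $R_1$ large. Then the balls do not overlap, and every tuple on which $\omega$ is nonzero comes from a single cluster. For such tuples

$$\rho_k(z)=\nu\sum_\tau\int_{\mathbb R^3}q(z_\tau-x)\,dx, \tag{8}$$

where $\tau$ runs over the permutations and $z-x$ denotes translation of all centres. Only a bounded number of clusters can reach one observation window.

**Proof of Theorem 2.1:** (i) For $i\le k$ let $H_i$ be the entire extension of $e^{-m|c-c_i^0|^2}$, and let $\kappa_i\in C_c^\infty(0,\infty)$. Define $F_i$ by (2), and put

$$Y_i(x)=\sum_{z\in\Phi}F_i\big(x,P_z(x)\big).$$

Only balls containing $x$ contribute. So $Y_i(x)$ is a function of the section by any plane or line through $x$.

For $t\le T$ the integral (2) is over $|v|^2\le T$, so $|F_i(x,t)|\le C_me^{-m|x-c_i^0|^2}$. By the moment assumption and dominated convergence, the function

$$(x_1,\dots,x_k)\mapsto\mathbb E\prod_iY_i(x_i)$$

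is continuous and integrable. For two indistinguishable systems it agrees on covered tuples, and hence everywhere. By (3), its integral is

$$\mathbb E\prod_i\sum_{(c,A)\in\Phi}H_i(c)\kappa_i(A).$$

Normalize each Gaussian, integrate $c_i^0$ against a function in $C_c(\mathbb R^3)$, and let $m\to\infty$. It follows that the two systems have the same $k$-th moment measure. Its restriction to tuples of distinct balls is $\alpha_k$.

(ii) There are disjoint balls $B(x_i,\varepsilon)$, $i\le k$, such that no probe meets all of them. Choose $0<r_0<r_1<\min(\varepsilon,\sqrt T)$, and put at $x_i$ a ball of radius $r_{e_i}$. Let the bits $(e_i)$ be uniform with even sum in the first system, and uniform with odd sum in the second.

A probe sees at most $k-1$ of the bits, and these have the same law in both systems. The tuple with all radii equal to $r_0$ occurs only in the first system, so the measures $\alpha_k$ differ.

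For an invariant design, apply independent uniform orthogonal maps to independent copies of this cluster. Place the copies at the points of $\Xi$, with $R_1$ large. The same argument applies conditionally on $\Xi$ and the orthogonal maps. ■

**Proof of Theorem 2.2:** Use the coordinates $\zeta=(c,b)\in\mathbb R^4$, where $b=A-|c|^2$. They preserve Lebesgue measure, and

$$P_z(x)=b+2c\cdot x-|x|^2.$$

Hence the profile on the plane $\{x\cdot e=t\}$, empty or not, is constant along the lines of $\mathbb R^4$ with direction

$$w=(e,-2t). \tag{9}$$

On functions of four balls consider Cayley's operator $\Omega=\det(\partial/\partial\zeta_{i,j})_{i,j\le4}$, where $i$ labels the ball and $j$ the coordinate. It has three properties, for smooth compactly supported $\Theta$.

(a) $\Omega\Theta$ integrates to zero against every bounded function of the four profiles on any one plane. To see this, choose a basis of $\mathbb R^4$ containing $w$. This changes $\Omega$ only by a constant factor, and then each term of the determinant differentiates along $w$ in one of the balls.

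(b) $\Omega\Theta$ integrates to zero over any one ball, because each term differentiates in every ball.

(c) $\Omega$ commutes with translations and rotations, and changes sign under reflections. Indeed, these act on $\zeta$ by affine maps with determinants $1$, $1$ and $-1$ respectively.

Choose $z^0\in O$ with distinct radii and non-coplanar centres. Put $V(z)=\det(c_2-c_1,c_3-c_1,c_4-c_1)$ and

$$\theta(z)=V(z)\,\eta(M(z))\Big(\sum_i(A_i-A_i^0)\Big)^4,\qquad\Theta(z)=\chi(c_1)\,\theta(z).$$

Here $\chi$ is a smooth radial probability density with compact support, and $\eta$ is a smooth cutoff with $\eta(M(z^0))=1$. We take the support of $\eta$ small. Then $\Theta$ is supported in a compact set of separated quadruples, with squared radii in $(T_0,T)$ and centres in some ball $B(0,R_0)$. Also $\theta$ vanishes near every nontrivial permutation of $z^0$.

Let $\Gamma(z)=\sum_\tau(\Omega\Theta)(z_\tau)$. Since $\Theta$ changes sign under reflections, (c) shows that $\Gamma$ is orthogonally invariant. The gradient of $A_i$ with respect to $\zeta_i$ is $(2c_i,1)$. Using (c) again,

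$$\int\Gamma(z^0-x)\,dx=(\Omega\theta)(z^0)=24\,V(z^0)\det\big[(2c_i^0,1)\big]_{i\le4}\ne0. \tag{10}$$

We now insert $\Gamma$ into $\Phi$. Choose $R_2$ so that $R_2-R_0$ exceeds both $2\sqrt T$ and the range of the potentials. Take $\Xi$ independent of $\Phi$, with $R_1>2R_2$. Call $x\in\Xi$ *active* if $\Phi$ has exactly four centres in $B(x,R_0)$ and no others in $B(x,R_2)$. By the Gibbs or Poisson property, the active points have a positive intensity $\nu'$.

Given that $x$ is active, and given all the other balls, its randomly ordered quadruple has density $q_0(\cdot-x)$. Here $q_0$ is proportional to $e^{-\mathcal E}$ for an isolated quadruple centred in $B(0,R_0)$. In the Poisson case it is proportional to the product of the radius densities. In both cases $q_0$ does not depend on the other balls, and it is bounded away from zero on the support of $\Gamma$. The active quadruples are therefore conditionally independent, given $\Xi$, the active set and the remaining balls.

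Obtain $\Phi'$ by redrawing these quadruples independently from $q_0+\varepsilon\Gamma$. By (b), this is a probability density for small $\varepsilon>0$. The construction preserves stationarity, isotropy and the absence of overlaps.

By (a), the conditional law of the section by any plane is unchanged. This proves (i). By (b), the only quadruples whose expected contribution to $\alpha_4$ changes are those that form an entire redrawn cluster. So $\alpha_4'-\alpha_4$ has the continuous density $24\,\varepsilon\nu'\int\Gamma(z-x)\,dx$, and (10) proves (ii). ■

The next bound serves both halves of Theorem 3.1.

**Lemma 5.1** *Let $\varphi\in C^k$ be supported in a fixed compact subset of $\mathbb R^d$. Let $\chi(t)=\int e^{i\omega t}\gamma(d\omega)$, where $\gamma$ is a finite complex measure, and put*

$$F_\pm(M)=\int\chi(h_1)(\mathcal D\varphi)(M\pm hh^\top)\,dh.$$

*Then for every bounded set $B$,*

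$$\int_B|F_\pm|^2dM\le C\|\gamma\|^2\,\|\varphi\|_2\,\|\mathcal D\varphi\|_2.$$

**Proof:** Replacing $M$ by $-M$ reduces the claim to $F_-$. The function $e^{-\operatorname{tr}M}F_-$ is the convolution of $e^{-\operatorname{tr}M}\mathcal D\varphi$ with a finite measure. At a real symmetric matrix $\xi$, the Fourier transform of that measure is

$$\int\chi(h_1)e^{-h^\top(I+i\xi)h}dh=\frac{\pi^{k/2}}{\det(I+i\xi)^{1/2}}\int e^{-\omega^2[(I+i\xi)^{-1}]_{11}/4}\,\gamma(d\omega).$$

The real part of $(I+i\xi)^{-1}$ is positive definite, so the last integral has modulus at most $\|\gamma\|$.

Let $\tilde\varphi$ be the Fourier transform of $e^{-\operatorname{tr}M}\varphi$. That of $e^{-\operatorname{tr}M}\mathcal D\varphi$ is then $\det(I+i\xi)\tilde\varphi$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\|e^{-\operatorname{tr}M}F_-\|_2^2\le C\|\gamma\|^2\int|\det(I+i\xi)|\,|\tilde\varphi|^2d\xi\le C\|\gamma\|^2\|\mathcal D\varphi\|_2\|\varphi\|_2.$$

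The weight $e^{-\operatorname{tr}M}$ is bounded below on $B$. ■

**Proof of Theorem 3.1:** *Upper bound.* Let $X$ be one of the inner sums in (7), and let $\varphi=\omega\psi_{jl}$. The contributing profiles are disjoint, lie in a bounded region, and have radii bounded below. So $X$ has a bounded number of nonzero terms. Moreover $v\le L(2\sqrt T)^k$, and $1/J_k$ is bounded on the bounded set $B$ of contributing shapes. Lemma 5.1 with $\chi=1$ gives

$$\mathbb EX^2\le C\int_B(\mathcal K\varphi)^2\frac v{J_k}\,dM\le C\|\varphi\|_2\|\mathcal D\varphi\|_2\le C2^{jk}.$$

At level $j$ there are at most $C2^{jd}$ relevant coefficients. The squared risk is thus at most $C2^{j_0(d+k)}/n+C2^{-2j_0s}$, which gives the stated rate.

*Lower bound.* Choose a small closed ball $B\subset K$ of shapes of separated tuples with distinct squared radii below $T$. Take it disjoint from its images under nontrivial permutations. Let $\chi$ be a smooth radial probability density on $\mathbb R^3$ with compact support. Let $q_0$ be a smooth, orthogonally invariant, compactly supported density on separated tuples with squared radii below $T$. Choose it positive on a neighbourhood of

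$$Z=\{z:c_1\in\operatorname{supp}\chi,\ M(z)\in B\}.$$

Fix $\varphi\in C_c^\infty$, supported in the unit ball, with $\mathcal D\varphi\ne0$. Take $N\asymp\delta^{-d}$ disjoint balls $B(M_l,\delta)\subset B$, and put

$$g_l(M)=(\mathcal D\varphi)\Big(\frac{M-M_l}\delta\Big),\qquad q_\vartheta(z)=q_0(z)+\varepsilon\delta^s\chi(c_1)\sum_l\vartheta_l\,g_l(M(z)),$$

for $\vartheta\in\{0,1\}^N$.

For fixed $c_1$, the Jacobian of the shape map for balls is constant when $k=1$ or $3$. When $k=2$ it is proportional to $(M_{11}+M_{22}-2M_{12})^{1/2}$. The operator $\mathcal D$ annihilates each of these functions, so every perturbation has integral zero. Thus $q_\vartheta$ is a density for small $\varepsilon$.

Consider the corresponding cluster systems. By (8), the perturbation of $\omega u$ has derivatives of order $i\le r$ bounded by $C\delta^{s-i}$. Its wavelet coefficients are therefore at most

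$$C2^{-jd/2}\min(\delta^s,\delta^{s-r}2^{-jr})\le C2^{-j(s+d/2)}.$$

So all these systems lie in $\mathcal I_k(s,p,L)$ when $L$ is large. Changing $\vartheta_l$ changes $u$ on $B(M_l,\delta)$ by a function of squared $L^2$ norm $c\varepsilon^2\delta^{2s+d}$.

We give the statistician more than the data. In each specimen we reveal $\Xi$, the plane, and the pairs $(y_i,a_i)$ for all balls of each cluster that could reach the window, even when $a_i\le0$. Given $\Xi$ and the planes, these are at most $Cn$ independent observations.

Place one cluster at the origin. By invariance its plane may be taken to be $x_3=t$, with $|t|\le C$. Changing $\vartheta_l$ changes the density of its observation by $\varepsilon\delta^sF_l$, where

$$F_l(y,a)=\int\chi(y_1,t+h_1)\,g_l\big(M(y,a)+hh^\top\big)\,dh.$$

We claim that

$$\int F_l^2\,dy\,da\le C\delta^{d+k}.$$

The support of $F_l$ is bounded. Fix $y_1$ and change variables to $M$. Apply Lemma 5.1 to $\delta^k\varphi((M-M_l)/\delta)$, whose image under $\mathcal D$ is $g_l$. This proves the claim on any region where $J_k$ is bounded.

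It remains to treat $k=3$ on the region $\det G(M)<\frac12\min_B\det G$. There, $M+hh^\top\in B$ forces $|h|\ge c$. In the Frobenius norm,

$$\|hh^\top-h'h'^\top\|\ge2^{-1/2}|h-h'|\,|h+h'|.$$

So the contributing vectors $h$ lie in two balls of radius $C\delta$, and $|F_l|\le C\delta^k$ on this region. Also

$$\int|F_l|\,dy\,da\le\int\chi(c_1)|g_l(M(z))|\,dz\le C\delta^d.$$

Multiplying the last two bounds completes the proof of the claim.

Wherever $F_l\ne0$, the fibre of integration meets $Z$. Since $q_\vartheta\ge c$ on a fixed neighbourhood of $Z$, the density of the observation is at least $c$ there. Hypotheses that differ in one coordinate are thus at squared Hellinger distance at most $Cn\varepsilon^2\delta^{2s+d+k}$.

Take $\delta\asymp n^{-1/(2s+d+k)}$, and $\varepsilon$ so small that this bound is at most $1$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator of $\vartheta$ has worst-case expected Hamming error at least $cN$. The minimax squared risk is therefore at least $cN\delta^{2s+d}\ge c\delta^{2s}$. ■

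**Proof of Theorem 3.2:** In (5), with $\varphi=\omega\psi_{jl}$, each $h_i^2$ is confined to an interval of length $C2^{-j}$. The domain of integration thus has measure at most $C2^{-jk/2}$, and $|X|\le C2^{j(d+k)/2}$. Recall that $\mathbb EX^2\le C2^{jk}$. For $j\le j_1$ and $\lambda\ge1$, Bernstein's inequality gives

$$\mathbb P(|\hat\beta_{jl}-\beta_{jl}|>t_j/2)\le2n^{-c\lambda}.$$

The number of coefficients and their sizes are bounded by a fixed power of $n$. For large $\lambda$ these events therefore add only $O(1/n)$ to the squared risk.

Outside them, the squared error of a thresholded coefficient is at most $C\min(\beta_{jl}^2,t_j^2)$. Furthermore,

$$\sum_l\min(\beta_{jl}^2,t_j^2)\le C\min\Big(2^{jd}t_j^2,\ t_j^{2-p}\,2^{-jp(s+d/2-d/p)}\Big).$$

The first term increases geometrically in $j$. The second decreases geometrically, since $s>d/p\ge(d+k)(1/p-1/2)$. They balance at $2^j\asymp(n/\log n)^{1/(2s+d+k)}$, where both have order $2^{-2js}$.

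Finally, the levels above $j_1$ contribute at most $C2^{-2j_1(s+d/2-d/p)}\le C\log n/n$. ■

**Proof of Theorem 3.3:** *Upper bound.* Let $\kappa_0\in C_c^\infty(\mathbb R)$ be even, with integral $1$ and vanishing moments of orders $1,\dots,r$. Put

$$V_m(x)=e^{-m(x_1^2+x_2^2+x_3^2)}\prod_{j=1}^3\frac{\sin mx_j}{\pi x_j},\qquad W_m(c,A)=V_m(c)\,m\kappa_0(mA).$$

For $z^0\in K$ and large $m$, let $F_i$ be given by (2) with $H=V_m(\cdot-c_i^0)$ and $\kappa=m\kappa_0(m(\cdot-A_i^0))$. For $t\le T$ we have

$$|F_i(x,t)|\le\exp\big(C_1m-m|x-c_i^0|^2\big),$$

where $C_1$ depends only on $T$.

Let $\Delta(x)$ be the area of the triangle with vertices $x_1,x_2,x_3\in\mathbb R^3$. The affine Blaschke–Petkantschin formula (Schneider and Weil (2008), Theorem 7.2.7) provides a constant $b_\ell$ such that

$$b_\ell\,\mathbb E\int_{(\Pi_1\cap B_\ell)^3}\Delta\,g\,dx=\int_{B_\ell^3}g\,dx$$

for every bounded measurable $g$. Define

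$$\hat\rho(z^0)=\frac{b_\ell}n\sum_{j=1}^n\int_{(\Pi_j\cap B_\ell)^3}\Delta(x)\sum^{\ne}_{z_1,z_2,z_3\in\Phi_j}\ \prod_{i=1}^3F_i\big(x_i,P_{z_i}(x_i)\big)\,dx. \tag{11}$$

This is a function of the observed profiles. Since the balls do not overlap, the inner sum has at most one nonzero term. Hence $\operatorname{Var}\hat\rho(z^0)\le Ce^{6C_1m}/n$.

For large $\ell$, replacing $B_\ell^3$ by $(\mathbb R^3)^3$ in the expectation costs at most $Ce^{-m}$. So (3) gives

$$\mathbb E\hat\rho=\rho_3*W_m^{\otimes3}+O(e^{-m})\quad\text{on }K.$$

The Fourier transform of $V_m$ at $\xi$ is $\mathbb P(\xi+\sqrt{2m}\,Z\in[-m,m]^3)$, with $Z$ standard normal. The transform of $W_m^{\otimes3}$ therefore differs from $1$ by at most $C\min(1,(|\xi|/m)^r)+Ce^{-cm}$. The Besov condition gives $\int_{|\xi|>t}|\widehat{\omega\rho_3}|^2\le Ct^{-2s}$. Summing over dyadic annuli, we obtain

$$\|(\omega\rho_3)*W_m^{\otimes3}-\omega\rho_3\|_2\le Cm^{-s}.$$

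The bounded function $(1-\omega)\rho_3$ vanishes near $K$, so it contributes only $O(e^{-cm})$ there. Taking $m=(\log n)/(12C_1)$ proves the upper bound.

*Lower bound.* The idea is to use an oscillation that only nearly horizontal planes can detect, on a triple that no such plane can cut completely.

Choose a separated triple $z^0$ in the interior of $K$, with distinct squared radii below $T$. Choose an orthonormal basis $e_1,e_2,e_3$ with $e_3$ parallel to $c_1^0-c_2^0$. Take small neighbourhoods $O_i$ of the three balls. There is $d_0>0$ such that every plane whose unit normal $e$ satisfies $|e\cdot e_1|,|e\cdot e_2|<d_0$ misses either all balls of $O_1$ or all balls of $O_2$.

Work in the coordinates $\zeta=(c,b)$. We need the Ehrenpreis cutoffs (Hörmander (1983), Section 1.4). Take a fixed smooth, even, nonnegative cutoff equal to $1$ near the origin. Convolve it with $N$ copies of an even mollifier of width $c/N$, with $c$ small. The result $\chi_N$ is even, has small support, and equals $1$ on a fixed neighbourhood of the origin. Its derivatives up to order $r$ are bounded uniformly in $N$. Placing one derivative on each mollifier shows that

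$$|\partial_w^N\chi_N|\le C(CN|w|)^N\qquad\text{for all }w\in\mathbb R^4.$$

Put $\xi_1=e_1$, $\xi_2=e_2$ and $\xi_3=-e_1-e_2$, and let

$$g_i(z)=\chi_N(\zeta-\zeta_i^0)\,e^{\sqrt{-1}\,m\,\xi_i\cdot(c-c_i^0)},$$

which is supported in $O_i$. Let $q_0$ be a fixed smooth density, compactly supported in $O_1\times O_2\times O_3$ and bounded below on the product of these supports. Put

$$q_1=q_0+\varepsilon m^{-s}\operatorname{Im}\prod_{i=1}^3g_i(z_i).$$

Each $\int g_i$ is real, so $q_1$ is a density for small $\varepsilon$.

Since $\sum_i\xi_i=0$, the total phase is translation invariant. By (8), the three-point functions of the two cluster systems differ by the sum over permutations of

$$\nu\varepsilon m^{-s}X_N(z)\sin\Big(m\sum_i\xi_i\cdot(c_i-c_i^0)\Big).$$

Here $X_N$ is the product of the three cutoffs, integrated over translations. It is bounded below near $z^0$, and its derivatives up to order $r$ are bounded, uniformly in $N$. The permuted terms vanish near $z^0$. So both systems lie in $\mathcal A(s,L)$ for large $L$, and their three-point functions are at $L^2(K)$ distance at least $cm^{-s}$.

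Fix a plane $\{x\cdot e=t\}$. Let $n_i$ be the total variation of the image of $g_i\,dz$ under the map that sends a ball to its profile, possibly empty. Every $n_i$ is bounded. The two laws of the section of one cluster are at total variation distance at most $Cn_1n_2n_3$. We show that one of $n_1,n_2$ is at most $Ce^{-N}$ when $m=C_2N$ and $C_2$ is large.

Suppose first that, for $i=1$ or $2$, the plane misses all balls of $O_i$. Then $n_i=|\int g_i|$. Integrating by parts $N$ times along $\xi_i$ bounds this by $C(CN/m)^N$.

Otherwise $|t|\le C$, and $|e\cdot\xi_i|\ge d_0$ for $i=1$ or $2$. The profile is constant along lines with direction (9). On each such line, $N$ integrations by parts bound the integral of $g_i$ by $C(CN/(md_0))^N$. The lines meeting the support form a bounded set, so the same bound holds for $n_i$.

Thus, whatever the planes, the two laws of the data are at total variation distance at most $Cne^{-N}$. For $N=\lceil2\log n\rceil$ this tends to zero. Le Cam's two-point bound then gives a risk of at least $cm^{-s}\ge c(\log n)^{-s}$. ■

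**Proof of Corollary 4.1:** Let $\Lambda$ be a cube of side $t$. Let $P$ and $P'$ be the laws of the balls centred in $\Lambda$, and let $\mathcal E$ and $\mathcal E'$ be the two energies of these balls alone. By a collar we mean a surrounding layer whose fixed width exceeds $2\sqrt T$ and the ranges of all the potentials.

Apply the Gibbs property to $\Lambda$ together with its collar, and integrate out the collar. It holds at most $Ct^2$ balls, and it is empty with Poisson probability at least $e^{-Ct^2}$. So, on non-overlapping configurations, $P$ has density $Z^{-1}\exp(-\mathcal E+O(t^2))$ for a constant $Z$, with a uniform error term. The same holds for $P'$.

By Theorem 2.1, the mean of $\mathcal E'-\mathcal E$ is the same under $P$ and $P'$. Hence

$$\mathrm{KL}(P,P')+\mathrm{KL}(P',P)=O(t^2).$$

Fix a cube $\Lambda_0$, and let $P_0$ and $P_0'$ be the two Gibbs laws in $\Lambda_0$ with empty surroundings. The cube $\Lambda$ contains at least $ct^3$ translates of $\Lambda_0$ that are disjoint together with their collars. Given the other balls in $\Lambda$, their contents are independent under both laws. By the Gibbs property, each collar is empty with probability at least $c$. The chain rule gives

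$$\mathrm{KL}(P,P')\ge ct^3\,\mathrm{KL}(P_0,P_0').$$

Letting $t\to\infty$ shows that $P_0=P_0'$ for every $\Lambda_0$. Comparing their densities on configurations of $0$, $1$, $2$ and $3$ balls identifies the potentials in turn. ■
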